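# On the Step Sizes That Make Federated Learning Algorithms Converge without Data Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated learning algorithms converge without data similarity assumptions if their step sizes decay fast enough. We determine how fast is enough for smooth, lower-bounded, non-convex losses. For step sizes proportional to $k^{-\nu}$ and exact gradients, the critical exponent is $0$ for FedProx, $1/5$ for FedAvg, and $1/3$ for their error-feedback versions. Gradient noise of bounded variance moves the first two to $1/4$. Below these thresholds the gradient norm can tend to infinity. In particular, FedAvg and error feedback with the Top-1 sparsifier can diverge exponentially under a fixed step size, however small, on two workers that share a global minimizer. Our bounds cover every non-increasing schedule, and they give the price of ignoring data similarity. Among schedules that keep the loss stable on all data, the best rates on identical data are $K^{-1}$, $K^{-4/5}$ and $K^{-2/3}$ for the three methods, up to logarithms.

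## I. Introduction

In federated learning, workers train a common model on data that they keep to themselves. Between communications, each worker takes several gradient steps, as in FedAvg [2], or a proximal step, as in FedProx [3]. The resulting updates are often compressed, and the compression error is fed back into later rounds.

Most analyses of these methods assume that the local gradients stay close to the global one, and tune the step size to this usually unknown similarity. Beikmohammadi, Khirirat and Magnússon [1] removed the assumption for FedAvg, FedProx and their error-feedback versions. They reduce all four to one recursion, which gives convergence for step sizes of order $K^{-1/2}$ over $K$ rounds and for step sizes of order $k^{-\nu}$ with $\nu\in(1/2,1)$. Their step-decay theorem additionally assumes that the loss stays bounded.

For larger step sizes, the recursion allows the loss to grow exponentially. This leaves three questions. Can the growth really occur? Does it affect the four algorithms equally? How much speed is lost on similar data by guarding against it?

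### A. Contributions

We answer these questions with upper and lower bounds for arbitrary non-increasing schedules. Let $a_k$ be the total local step size of round $k$, in units of $1/L$. With exact gradients, the worst-case growth of the loss is

$$\Theta(1)\ \text{ for FedProx},\qquad e^{\Theta(\sum_k a_k^5)}\ \text{ for FedAvg},\qquad e^{\Theta(\sum_k a_k^3)}\ \text{ with error feedback},$$

up to constant factors. These laws, together with a matching bound for gradient noise, give Table I. They also show that the boundedness assumption for step decay is automatic for exact FedProx and cannot be dropped for the other three algorithms. All divergent examples have two workers and at most three variables.

**Table I.** Step sizes proportional to $k^{-\nu}$, $\nu\le1$, guarantee convergence for $\nu>\nu^*$ and allow divergence for $\nu<\nu^*$. The last column is the best rate on identical data among schedules that are stable on all data (exact gradients, up to logarithms).

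| Algorithm | Shown in [1] | $\nu^*$, exact | $\nu^*$, stochastic | Best stable rate |
|---|---|---|---|---|
| FedProx | $\nu>1/2$ | $0$ | $1/4$ | $K^{-1}$ |
| FedAvg | $\nu>1/2$ | $1/5$ | $1/4$ | $K^{-4/5}$ |
| Error-feedback FedAvg and FedProx | $\nu>1/2$ | $1/3$ | $1/3$ | $K^{-2/3}$ |

### B. Notations

A *schedule* is a positive non-increasing sequence $(a_k)_{k\ge0}$ with $a_0\le1/4$. We write $S_p(k)=\sum_{j<k}a_j^p$, with the conventions $a^\infty=0$ and $1/\infty=0$. The point $\mathrm{prox}_{\lambda g}(x)$ minimizes $g(y)+\|y-x\|^2/(2\lambda)$, and the minimum value is the Moreau envelope $M_\lambda g(x)$. We set $M_0g=g$.

The letters $c,C$ denote positive constants that may change between lines. They are absolute, except that in upper bounds for error feedback they may depend on the compression parameter.

## II. Prior Works

### A. Data Similarity Assumptions

If the gradient dissimilarity is at most $\zeta^2$, exact FedAvg with a step size tuned to $\zeta$ has rate $O(1/K+(\zeta/K)^{2/3})$ [4]. Without such a bound, local gradients can be controlled by function values, as in [5].

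The closest upper bounds are those of Huang, Li and Pu [6]; see [7] for partial participation. Under bounded variance, the FedAvg recursion in [6] has growth factor $1+O(a_k^3)$, from which one can derive convergence for $\nu>1/3$. The asymptotic theorem stated there assumes square-summable steps. Yuan and Li [8] treat FedProx for Lipschitz losses.

On the negative side, fixed step sizes bias the limit point [9], [10]. The divergence example of [11] uses a local loss that is unbounded below. Charles and Rush [12] show that the FedAvg update need not be a gradient field and can produce periodic orbits. Our Lyapunov function builds on the fact that FedProx is gradient descent on averaged Moreau envelopes [10], and on the surrogate-loss view of FedAvg [12], [13].

### B. Communication-efficient Federated Optimization

Distributed gradient descent with Top-1 compression can diverge exponentially, and error feedback is the standard remedy [14]. Our upper bound for error feedback is the virtual-iterate argument of [15] and [1], with the powers of the step size tracked exactly. Berg Thomsen, Taylor and Dieuleveut [16] show that classical error feedback can cycle under heterogeneity. We show that it can also diverge exponentially. EF21 [17] is a different algorithm and is not covered by our lower bound.

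### C. Step Size Schedules for Stochastic Optimization

The recursion in [1] is of Robbins–Siegmund type [18], and step decay is analyzed in [19]. Fitting a function to a prescribed trajectory is a familiar way to prove lower bounds [20]. Rare noise that carries the iterate over a barrier appears in [21]. The area rule behind our FedAvg example is that of Brockett's nonholonomic integrator [22].

## III. Main Convergence Theorems

Heterogeneity can raise the loss, and it can leave a residual gradient at a given loss. These effects have different orders, so we use one inequality for each. Consider non-negative sequences satisfying

$$U_{k+1}\le(1+b\,a_k^p)\,U_k-\frac{a_k}{b}G_k+s\,a_k^2,\qquad W_k\le b\,(G_k+a_k^2U_k),\tag{1}$$

where $(a_k)$ is a schedule, $b\ge1$, $s\ge0$ and $p\in[3,\infty]$. Put $B_k=(U_0+sS_2(k))\,e^{bS_p(k)}$.

**Theorem 1 (Finite horizon).** *Under (1), for all $0\le m<K$,*

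$$U_K+\frac1b\sum_{k<K}a_kG_k\le B_K,\qquad \min_{m\le k<K}W_k\le b^2B_K\Big(\frac1{\sum_{k=m}^{K-1}a_k}+a_m^2\Big).$$

**Theorem 2 (Infinite horizon).** *Under (1), if $\sum_ka_k=\infty$, then for every $m$,*

$$\inf_{k\ge m}W_k\le4b^2e^{2b}\,e^{bS_p(m)}\Big[a_m^2\big(U_0+sS_2(m)\big)+s\,a_m\Big].$$

All proofs are in the appendices. Next we identify $p$ for each algorithm, and show that both the exponential factor and the term $a_m^2S_2(m)$ occur.

## IV. Applications in Federated Learning

The workers minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$.

**Assumption 1.** Each $f_i$ is bounded below and has an $L$-Lipschitz gradient.

Shifting the losses does not change the iterates. Neither does dividing them by $L$ while multiplying the step sizes by $L$. We therefore take $f_i\ge0$ and $L=1$, so that

$$\|\nabla f_i(x)\|^2\le2f_i(x).\tag{2}$$

We write $\Delta=f(x^0)$, $V_k=\mathbf Ef(x^k)$ and $W_k=\mathbf E\|\nabla f(x^k)\|^2$.

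**Assumption 2.** Each local step uses a fresh, independent sample loss $F_i(\cdot;\xi)$, whose law may depend on the round. For all $x$,

$$\mathbf E\nabla F_i(x;\xi)=\nabla f_i(x),\qquad \mathbf E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2.$$

For proximal steps, each sample loss also has a $1$-Lipschitz gradient.

The last clause is our only addition to the assumptions of [1]. A stochastic proximal point depends on its sample, so the sample gradient there is biased, and this clause bounds the bias. A problem is *exact* if $F_i=f_i$.

### A. Full-precision Federated Learning Algorithms

In round $k$, worker $i$ starts from $x^k$ and computes $x_i^k$. The server sets $x^{k+1}=\frac1n\sum_ix_i^k$.

*1) FedAvg:* Each worker takes $T$ stochastic gradient steps of size $\gamma_k=a_k/T$.

**Proposition 1 (FedAvg).** *Under Assumptions 1 and 2, there are sequences $U_k\ge V_k$ and $G_k$ satisfying (1), with*

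$$p=5,\qquad b=32,\qquad s=6\sigma^2(a_0+1/n)/T,\qquad U_0\le e^{1/4}\Delta.$$

**Proposition 2 (Divergence of FedAvg).** *Let $T\ge2$ and $\Delta>0$, and let $(a_k)$ be a schedule with $\sum_ka_k^3=\infty$. There is an exact problem with two workers on $\mathbb R^3$, whose losses vanish at a common point, such that for all $k$,*

$$V_k\ge c\Delta\,e^{cS_5(k)},\qquad W_k\ge c\Delta\inf_{j\ge k}a_j^4e^{cS_5(j)}.$$

The losses in this example are shaped like a screw. A worker advances along the axis in proportion to the area that its local path sweeps around the axis. A bent path of length $a$ sweeps an area of order $a^3$. Averaging cancels the sideways motion of the two workers and keeps the advance, which overcomes a slope of order $a^2$. The loss thus rises by order $a^5$ per round. As it rises, Assumption 1 allows the screw to widen, and the gains compound.

*2) FedProx:* Each worker computes $x_i^k=\mathrm{prox}_{a_kF_i}(x^k)$. Here we put $T=1$ and $\gamma_k=a_k$.

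**Proposition 3 (FedProx).** *Proposition 1 holds for FedProx with $p=\infty$. In particular, on exact problems $V_k\le e^{1/4}\Delta$ for every schedule.*

*3) The effect of noise:* Noise can raise the loss by order $S_2(k)$, and heterogeneity can convert this height into a gradient.

**Proposition 4 (Noise).** *Consider FedAvg with $T\ge2$, or FedProx. For every schedule and every $\sigma>0$, there is a problem with two workers on $\mathbb R^2$, additive gradient noise and $\Delta\le C\sigma^2$, such that for all $k$,*

$$W_k\ge c\,\sigma^2a_k^2\Big(1+\sum_{j<k}\gamma_j^2\Big).$$

*If the noise must have the same law in all rounds, the bound holds with $\gamma_j^2/\ln^2\gamma_j$ in place of $\gamma_j^2$. With the noise removed, $W_k\ge c\Delta a_k^2$.*

### B. Error-feedback Federated Learning Algorithms

The workers compute $x_i^k$ as in FedAvg, with any $T\ge1$, or as in FedProx. Starting from $e_i^0=0$, the updates are

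$$v_i^k=x_i^k-x^k+e_i^k,\qquad e_i^{k+1}=v_i^k-Q(v_i^k),\qquad x^{k+1}=x^k+\frac1n\sum_iQ(v_i^k).$$

**Assumption 3.** For some $\delta\in(0,1/2]$ and all $v$, $\|Q(v)-v\|^2\le(1-\delta)\|v\|^2$.

Top-1 keeps a coordinate of largest magnitude. On $\mathbb R^2$ it satisfies Assumption 3 for every such $\delta$.

**Proposition 5 (Error feedback).** *There is an absolute $c_0\in(0,1/2]$ with the following property. Under Assumptions 1–3 and $a_0\le c_0\delta$, both algorithms satisfy (1) with $p=3$, $G_k=W_k$, $U_0=\Delta$, $b\le C$ and $s=C\sigma^2$. Moreover, $V_k\le CB_k$.*

**Proposition 6 (Divergence of error feedback).** *Let $Q$ be Top-1, let $\Delta>0$, and let $(a_k)$ be a schedule with $\sum_ka_k^3=\infty$. There is an exact problem with two workers on $\mathbb R^2$, whose losses vanish at a common point, on which both algorithms satisfy, for all $k$,*

$$V_k\ge c\Delta\,e^{cS_3(k)},\qquad W_k\ge c\Delta\inf_{j\ge k}a_j^2e^{cS_3(j)}.$$

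Here Top-1 spends almost every message on the coordinate where the workers disagree, and these messages cancel. The other coordinate is released in jumps. Each jump crosses a rise in the loss and lands on a downward slope.

## V. Step Size Schedules

Throughout this section, full-precision FedAvg has $T\ge2$, and error feedback has $a_0\le c_0\delta$.

An algorithm *converges* under a schedule if $\liminf_kW_k=0$ on every problem, and with every admissible compressor. It *can diverge* if $W_k\to\infty$ on some problem. Our counterexamples have $W_k>0$ for all $k$, so they also violate the criterion $\min_{k<K}W_k\to0$ of [1]. Identical losses $x^2/2$ show that $\sum_ka_k=\infty$ is always necessary.

### A. Arbitrary Schedules

**Theorem 3.** *Let $\sum_ka_k=\infty$, and put $\kappa_p=\liminf_kS_p(k)/\ln(1/a_k)$.*

1. *Exact FedProx converges if and only if $a_k\to0$.*
2. *Exact FedAvg converges if $\kappa_5<c$, and can diverge if $\kappa_5>C$.*
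3. *Both exact error-feedback algorithms converge if $\kappa_3<c$, and can diverge if $\kappa_3>C$.*
4. *Stochastic FedProx converges if and only if $\liminf_ka_k^2S_2(k)=0$. For stochastic FedAvg this condition is necessary, and it is sufficient when $\sum_ka_k^5<\infty$. In particular, both converge if $k^{1/4}a_k\to0$, and neither does if $\liminf_kk^{1/4}a_k>0$.*

The schedule $A(k+k_0)^{-1/p}$ has $\kappa_p=pA^p$. At the critical exponent in parts 2 and 3, the outcome therefore depends on the size of $A$.

### B. Fixed, Diminishing and Step-decay Step Sizes

**Corollary 1 (Fixed and diminishing step sizes).** *Let $a_k=a_0(k+1)^{-\nu}$ with $0\le\nu\le1$, and take $\nu^*$ from Table I. Each algorithm converges if $\nu>\nu^*$. It can diverge if $\nu<\nu^*$, even when the sampling law is the same in all rounds.*

**Corollary 2 (Step-decay step sizes).** *Fix $a_0$ and $\rho>1$. As in [1], let $a_k=a_0\rho^{-\lfloor k/N\rfloor}$ with $N=2K/\log_\rho K$. For all large $K$, FedAvg and both error-feedback algorithms have exact problems with*

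$$\min_{k\le K}W_k\ge c\,a_0^4\Delta,\qquad V_K\ge c\Delta\,e^{ca_0^5N}.$$

### C. The Price of Ignoring Data Similarity

Let $\zeta^2(x)=\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2$, and let $\zeta^2$ be its supremum on $\{f\le2\Delta\}$. By (2), $\zeta^2\le4\Delta$ on every problem.

**Theorem 4.** *Consider exact problems and a horizon $K\ge2$. Let $p=\infty$ for FedProx, $p=5$ for FedAvg and $p=3$ for error feedback.*

1. *Put $N=\lfloor K/\lceil\log_2K\rceil\rfloor$ and $a_k=\frac14N^{-1/p}2^{-\lfloor k/N\rfloor}$. On every problem, FedProx and FedAvg satisfy $V_k\le2\Delta$ and*
$$\min_{k<K}W_k\le C\Big[\frac{\Delta}{N^{1-1/p}}+\Big(\frac{\Delta\zeta}N\Big)^{2/3}\Big].$$
2. *With $a_k=c_0\delta K^{-1/3}$, error feedback satisfies $V_K\le C\Delta$ and $\min_{k<K}W_k\le C\Delta K^{-2/3}$.*
3. *Conversely, suppose that a schedule guarantees $V_K\le K^\ell\Delta$ on every problem, for some $\ell\ge1$. Then there is a problem with identical losses on which*
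$$\min_{k\le K}W_k\ge\frac{c\,\Delta}{K^{1-1/p}(\ell\ln K)^{1/p}}.$$

Up to logarithms, one schedule thus gives FedProx the tuned rate $\Delta/K+(\Delta\zeta/K)^{2/3}$ at all similarity levels simultaneously. On identical data, a stable schedule must lose a factor $K^{1/5}$ for FedAvg and $K^{1/3}$ for error feedback.

## VI. Conclusions

Without data similarity, local gradient steps and error feedback can drive the loss to infinity, while exact proximal steps with non-increasing step sizes cannot. We determined the growth laws, the resulting step size thresholds, and their cost on similar data.

We have not determined the critical constants in Theorem 3, or a full criterion for stochastic FedAvg and stochastic error feedback under irregular schedules. Our noise example uses rare large values, so it does not settle the threshold for bounded noise. The lower bounds do not cover non-monotone or adaptive step sizes.

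## Appendix A: Useful Lemmas

**Lemma 1.** *Let $g\ge0$ have a $1$-Lipschitz gradient, let $0\le\lambda\le1/4$, and put $\hat x=\mathrm{prox}_{\lambda g}(x)$, with $\hat x=x$ if $\lambda=0$. Then:*

1. *$\nabla M_\lambda g(x)=\nabla g(\hat x)$, and this gradient is $2$-Lipschitz.*
2. *$\|\nabla g(\hat x)-\nabla g(x)\|\le2\lambda\|\nabla g(x)\|$ and $\|\hat x-x+\lambda\nabla g(x)\|\le2\lambda^2\|\nabla g(x)\|$.*
3. *$M_\lambda g\le g$, and $e^\lambda M_\lambda g(x)$ is non-decreasing in $\lambda$.*

*Proof.* The proximal subproblem is strongly convex, so $\hat x$ is the unique solution of $\hat x=x-\lambda\nabla g(\hat x)$. This equation shows that $x\mapsto\hat x$ is $2$-Lipschitz and that $\|\nabla g(\hat x)\|\le2\|\nabla g(x)\|$. Part 2 follows. The envelope theorem gives part 1 and, by (2),

$$\partial_\lambda M_\lambda g(x)=-\tfrac12\|\nabla g(\hat x)\|^2\ge-g(\hat x)\ge-M_\lambda g(x).$$

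Since $M_\lambda g(x)\to g(x)$ as $\lambda\to0$, part 3 follows. ∎

Define

$$\Phi_{i,a}=\frac1T\sum_{t=0}^{T-1}M_{ta/T}f_i\quad\text{(FedAvg)},\qquad\Phi_{i,a}=M_af_i\quad\text{(FedProx)},$$

and let $\Phi_a=\frac1n\sum_i\Phi_{i,a}$.

**Lemma 2.** *Start a round at $x$ with total step size $a\le1/4$. Write the output of worker $i$ as $x-ag_i$, and its output under exact gradients as $x-ah_i$. Then:*

1. *$\|\mathbf Eg_i-h_i\|\le2a\sigma/\sqrt T$ and $\mathbf E\|g_i-h_i\|^2\le4\sigma^2/T$.*
2. *$\|h_i-\nabla f_i(x)\|\le2a\|\nabla f_i(x)\|$.*
3. *For FedProx, $h_i=\nabla\Phi_{i,a}(x)$. For FedAvg, $\|h_i-\nabla\Phi_{i,a}(x)\|\le3a^2\|\nabla f_i(x)\|$.*

*Proof.* For FedAvg, let $\gamma=a/T$, and let $x_t$ and $y_t$ be the noisy and exact local paths. Their difference is

$$D_t=-\gamma\sum_{l<t}\big(\nabla f_i(x_l)-\nabla f_i(y_l)\big)-\gamma\sum_{l<t}\varepsilon_l,$$

where the $\varepsilon_l$ are martingale differences of variance at most $\sigma^2$. Hence $D=\max_{t\le T}(\mathbf E\|D_t\|^2)^{1/2}$ satisfies $D\le aD+a\sigma/\sqrt T$. Also $\|\mathbf ED_T\|\le aD$. As $D_T=-a(g_i-h_i)$, part 1 follows.

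Next, $\|\nabla f_i(y_t)\|\le(1+\gamma)^t\|\nabla f_i(x)\|\le2\|\nabla f_i(x)\|$. Thus $\|y_t-x\|\le2t\gamma\|\nabla f_i(x)\|$, which gives part 2 because $h_i=\frac1T\sum_{t<T}\nabla f_i(y_t)$. It also gives

$$\|y_t-x+t\gamma\nabla f_i(x)\|\le\gamma\sum_{l<t}\|y_l-x\|\le a^2\|\nabla f_i(x)\|.$$

By Lemma 1, $y_t$ is within $3a^2\|\nabla f_i(x)\|$ of $\mathrm{prox}_{t\gamma f_i}(x)$. Applying $\nabla f_i$ and averaging over $t$ proves part 3.

For FedProx, parts 2 and 3 follow from Lemma 1. Let $\tilde x$ and $\hat x$ be the noisy and exact proximal points. Then

$$\tilde x-\hat x=-a\big(\nabla F_i(\tilde x)-\nabla F_i(\hat x)\big)-a\big(\nabla F_i(\hat x)-\nabla f_i(\hat x)\big).$$

The first term has norm at most $a\|\tilde x-\hat x\|$. The second is centered, with variance at most $a^2\sigma^2$. Part 1 follows as before. ∎

Let $O_\omega$ be the rotation of $\mathbb R^2$ by the angle $\omega$, and write $w^\perp=(-w_2,w_1)$.

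**Lemma 3.** *Let $R:\mathbb R\to(0,\infty)$ have a locally Lipschitz derivative, with $|R'|\le C$ and $R|R''|\le C$ almost everywhere. The following functions of $(u,y)$ have Lipschitz gradients, with constants depending only on $C$ and on $\psi$ or $\phi$:*

1. *$R(u)^2\psi(w)$ with $w=y/R(u)$, where $\psi\in C^\infty(\mathbb R)$ and $\psi'$ has compact support;*
2. *$R(u)^2\phi(w)$ with $w=O_{-\omega(u)}y/R(u)$, where $\phi\in C_c^\infty(\mathbb R^2)$ and $\omega'=1/R$.*

*Proof.* In the second case, the partial derivatives are

$$\partial_u=R\big[R'\big(2\phi-\langle\nabla\phi,w\rangle\big)-\langle\nabla\phi,w^\perp\rangle\big],\qquad\nabla_y=R\,O_\omega\nabla\phi.\tag{3}$$

The first case is the same without the rotation and the $w^\perp$ term. In both, the gradient has the form $R\,H(w,R',\omega)$, where $H$, $\partial_{R'}H$, $\partial_\omega H$ and $(1+\|w\|)\nabla_wH$ are bounded. The derivatives of $R'$ and $\omega$ are $O(1/R)$, and those of $w$ are $O((1+\|w\|)/R)$. So the gradient is locally Lipschitz, with an almost everywhere bounded derivative. ∎

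**Rescaling.** In Propositions 2, 4 and 6, it suffices to construct losses with $\Lambda_0$-Lipschitz gradients for schedules with $a_0\le a_*$. Here $\Lambda_0\ge1$ and $a_*\le1/(4\Lambda_0)$ are absolute constants. Indeed, apply the construction to the schedule $a_*a_k$ and multiply the losses by $a_*$. The iterates are unchanged, and only the constants in the bounds change.

The substitution $F(x)\mapsto r^2F(x/r)$ then multiplies $V_k,W_k,\Delta,\sigma^2$ by $r^2$. This gives any prescribed $\Delta$ or $\sigma$.

## Appendix B: Proofs of Theorems 1 and 2

The sequence $Y_k=U_k+\frac1b\sum_{j<k}a_jG_j$ satisfies $Y_{k+1}\le(1+ba_k^p)Y_k+sa_k^2$. Hence $Y_k\le B_k$ by induction. Since $B_k$ is non-decreasing, (1) gives

$$\sum_{k=m}^{K-1}a_kW_k\le b^2B_K+b\,a_m^2B_K\sum_{k=m}^{K-1}a_k.$$

This proves Theorem 1.

For Theorem 2, take the least $K$ with $\sum_{k=m}^{K-1}a_k\ge a_m^{-2}$. This sum is at most $2a_m^{-2}$. Therefore $S_p(K)\le S_p(m)+2$ and $S_2(K)\le S_2(m)+2/a_m$. Substitute these bounds into Theorem 1. ∎

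## Appendix C: Proofs of Propositions 1 and 3

Set $U_k=e^{a_k}\mathbf E\Phi_{a_k}(x^k)$ and $G_k=\mathbf E\|\nabla\Phi_{a_k}(x^k)\|^2$. By Lemma 1, $e^a\Phi_a$ is non-decreasing in $a$, equals $f$ at $a=0$, and is at most $e^af$. Thus $V_k\le U_k$, $U_0\le e^{1/4}\Delta$, and

$$U_{k+1}\le e^{a_k}\mathbf E\Phi_{a_k}(x^{k+1}).\tag{4}$$

Condition on $x^k=x$, and write $a=a_k$, $g=\frac1n\sum_ig_i$ and $\bar g=\mathbf Eg$. By independence and Lemma 2, $g$ has variance at most $4\sigma^2/(nT)$. Since $\nabla\Phi_a$ is $2$-Lipschitz and $a^2\le a/2$,

$$\mathbf E\Phi_a(x-ag)\le\Phi_a(x)-\frac a2\|\nabla\Phi_a(x)\|^2+\frac a2\|\bar g-\nabla\Phi_a(x)\|^2+\frac{4a^2\sigma^2}{nT}.$$

Lemma 2 and (2) give

$$\|\bar g-\nabla\Phi_a(x)\|^2\le36a^4f(x)+8a^2\sigma^2/T,$$

and the first term is absent for FedProx. Combining this with (4),

$$U_{k+1}\le(1+24a_k^5)U_k-\frac{a_k}2G_k+\frac{6\sigma^2}T\Big(a_k+\frac1n\Big)a_k^2,$$

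again without the fifth power for FedProx.

Finally, Lemma 1 gives

$$\|\nabla f(x)-\nabla\Phi_a(x)\|^2\le\frac{4a^2}n\sum_i\|\nabla f_i(x)\|^2=4a^2\big(\|\nabla f(x)\|^2+\zeta^2(x)\big).$$

As $8a^2\le1/2$, it follows that

$$\|\nabla f(x)\|^2\le4\|\nabla\Phi_a(x)\|^2+16a^2\zeta^2(x).\tag{5}$$

Since $\zeta^2(x)\le2f(x)$, we obtain $W_k\le4G_k+32a_k^2U_k$. ∎

## Appendix D: Proof of Proposition 2

**The losses.** Let $t_k=S_3(k)/10$, so that $t_k\to\infty$. Define $\bar\theta=a_k^2/100$ on $[t_k,t_{k+1})$ and $\bar\theta=0$ on $(-\infty,0)$. Put $\theta(\omega)=\int_\omega^{\omega+1}\bar\theta$. This function is $1$-Lipschitz, takes values in $[0,1]$, and vanishes for $\omega\le-1$. Moreover,

$$\bar\theta(\omega+1)\le\theta(\omega)\le\bar\theta(\omega)\qquad(\omega\ge0).\tag{6}$$

Set $R=\exp\int_0^\omega\theta$ and $u=\int_0^\omega R$. As $R\ge1/e$, the map $\omega\mapsto u$ is a bijection of $\mathbb R$. Regard $R$, $\omega$ and $\theta$ as functions of $u$. Then $\omega'=1/R$, $R'=\theta$ and $R|R''|\le1$.

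Choose a non-negative $\phi\in C_c^\infty(\mathbb R^2)$ with

$$\phi(w)=1-w_1+w_1w_2+\|w\|^2\qquad(\|w\|\le1).$$

On $\mathbb R\times\mathbb R^2$, define

$$f_1(u,y)=R(u)^2\phi\big(O_{-\omega(u)}y/R(u)\big),\qquad f_2(u,y)=f_1(u,-y).$$

Lemma 3 applies, and both losses vanish when $\|y\|/R(u)$ is large.

Start at $x^0=0$, so $\Delta=1$. From a point $(u,0)$, the two local paths have equal $u$-coordinates and opposite $y$-coordinates. Hence $x^k=(u^k,0)$ for all $k$. On this axis,

$$f=R^2,\qquad\|\nabla f\|=2R\theta.\tag{7}$$

**One round.** We claim that a round with step size $a\le a_*$, started at $(u_0,0)$ with $\theta_0\le a^2/100$, increases $\omega$ by at least $a^3/10$.

Let $(u_t,y_t)$ be the local path of worker 1, and let $\gamma=a/T$. A subscript $t$ on $R,\omega,\theta,w$ denotes evaluation on this path. Put

$$v_t=(u_t-u_0)/R_0,\qquad q_t=O_{-\omega_0}y_t/R_0.$$

All $O(\cdot)$ constants below are independent of $T$. For $|v_t|\le1/2$,

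$$R_t/R_0=1+O(|v_t|),\qquad\omega_t-\omega_0=v_t\big(1+O(|v_t|)\big),\qquad\theta_t=\theta_0+O(|v_t|).\tag{8}$$

On the unit disc,

$$\nabla\phi(w)=(-1+2w_1+w_2,\ w_1+2w_2),\qquad\tau(w):=\langle\nabla\phi(w),w^\perp\rangle=w_2+w_1^2-w_2^2.$$

Suppose that $|v_j|\le a^2$ and $\|q_j\|\le2a$ for all $j\le t$, where $t<T$. This is true for $t=0$. By (3) and (8), for these $j$,

$$w_j=q_j+O(a^3),\qquad q_{j+1}=q_j-\gamma\nabla\phi(q_j)+O(\gamma a^2).$$

Summing gives $q_j=(j\gamma,0)+O(a^2)$ for $j\le t+1$. Inserting this into the second coordinate and summing again gives

$$q_j=\Big(j\gamma+O(a^2),\ -\tfrac12\gamma^2j(j-1)+O(a^3)\Big).$$

Hence $\tau(w_j)=\frac12\gamma^2j(j+1)+O(a^3)$ for $j\le t$. Since $\theta_j=O(a^2)$, equation (3) yields

$$v_{j+1}-v_j=\gamma\Big[\tfrac12\gamma^2j(j+1)-2\theta_j+O(a^3)\Big].\tag{9}$$

Thus $v_{t+1}=O(a^3)$ and $\|q_{t+1}\|\le a+O(a^2)$. For small $a_*$, the induction closes.

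We now have $v_j=O(a^3)$ throughout the round, so $\theta_j=\theta_0+O(a^3)$ by (8). Summing (9) over $j<T$,

$$v_T=\frac{1-T^{-2}}6a^3-2a\theta_0+O(a^4)\ge\Big(\frac18-\frac1{50}\Big)a^3-O(a^4).$$

Since $1/8-1/50>1/10$, the claim follows from (8) for small $a_*$.

**All rounds.** Write $\omega^k=\omega(u^k)$. If $\omega^k\ge t_k$, then (6) gives $\theta(\omega^k)\le a_k^2/100$, and the claim gives $\omega^{k+1}\ge t_{k+1}$. So $\omega^k\ge t_k$ for all $k$.

Let $j\ge k$ be the index with $\omega^k+1\in[t_j,t_{j+1})$. By (6),

$$\theta(\omega^k)\ge\frac{a_j^2}{100},\qquad\ln R(u^k)\ge\int_0^{\omega^k+1}\bar\theta-1\ge\frac{S_5(j)}{1000}-1.$$

Both bounds now follow from (7). ∎

## Appendix E: Proof of Proposition 4

**The losses.** Let $R$ be smooth and non-decreasing, with $R(u)=1$ for $u\le0$ and $R(u)=\sqrt u$ for $u\ge2$. Let $\chi$ be smooth, with $\chi(w)=w$ on $[-1,1]$, $|\chi|\le2$, $0\le\chi'\le1$, and $\chi'$ compactly supported. Put $P(u)=A(1-\sin2\pi u)$ and

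$$f_1=P+R^2\big(2-\chi(y/R)\big),\qquad f_2=P+R^2\big(2+\chi(y/R)\big)+y^2/2.$$

These losses are non-negative, their gradients are Lipschitz by Lemma 3, and $\partial_yf=y/2$.

Since $RR'$ is bounded, so is $\partial_uf_i-P'$. Fix $A$ so large that $\partial_uf_i\le-1$ whenever $u$ is within $1/8$ of an integer. Let $C_1=1+\max_i\sup|\partial_uf_i|$, and take $a_*\le1/(8C_1)$. Start at $y^0=1$ and $u^0=\lceil20C_1\rceil$, so that $\Delta\le C$.

Worker 2 is exact. Worker 1 uses $F_1=f_1-\xi u$, where $\xi\ge-1$ is centered and has variance at most $1$. Let $\pi_k=\Pr(\gamma_k\xi\ge3)$ in round $k$. Chebyshev's inequality gives $\pi_k\le a_k$.

**The coordinate $u$.** No local step crosses an integer downward. Indeed, a step decreases $u$ by at most $C_1\gamma_k\le1/8$. A downward crossing would therefore have both endpoints within $1/8$ of that integer. The gradient is evaluated at one of these endpoints, and there $\partial_uF_i\le0$, a contradiction.

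If the last sample of worker 1 in round $k$ has $\gamma_k\xi\ge3$, that worker finishes at or above $\lfloor u^k\rfloor+2$. Then $u^{k+1}\ge\lfloor u^k\rfloor+1$. Let $J_m$ count such rounds before round $m$. We obtain

$$u^k\ge u^0+J_m\quad(k\ge m),\qquad\mathbf EJ_m=\sum_{j<m}\pi_j.\tag{10}$$

**The coordinate $y$.** Suppose that $y=y^k>0$. Write $a=a_k$ and $R_\pm=\sqrt{u^k\pm C_1a}$. Then

$$R_+-R_-\le2C_1a/R_+\le aR_+/10.$$

During the round, worker 1 evaluates gradients only where $R\ge R_-$, and worker 2 only where $R\le R_+$.

Worker 1 never decreases its $y$-coordinate, and $-\partial_yf_1\ge R_-$ while that coordinate lies in $[0,R_-]$. Its output is therefore at least $y$, and at least $\min\{y+aR_-,R_-\}$.

For worker 2, $\partial_yf_2$ is at most $R_+$ plus the current $y$-coordinate. Its output is thus at least $(1-\beta)y-\beta R_+$, where $\beta=1-(1-a/T)^T$ for FedAvg and $\beta=a/(1+a)$ for FedProx. In both cases $\beta\le a-a^2/5$. For FedAvg this follows from $(1-a/T)^T\ge1-a+a^2/4-a^3/6$, valid for $T\ge2$.

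If $y\le R_+/2$, then $y+aR_-\le R_-$, and averaging gives

$$y^{k+1}\ge(1-a/2)y+\tfrac12(aR_--\beta R_+)\ge(1-a/2)y+a^2R_+/20.$$

If $y>R_+/2$, then $y^{k+1}\ge y-\frac a2(y+R_+)\ge(1-3a/2)y$. In both cases,

$$y^{k+1}\ge(1-2a_k)y^k+a_k^2\sqrt{u^k}/20>0.\tag{11}$$

**The gradient.** Suppose that $S_1(k)\ge1$, and take the largest $m$ with $\sum_{j=m}^{k-1}a_j\ge1$. Iterating (11), with (10) and $a_j\ge a_k$, gives

$$y^k\ge\frac{a_k\sqrt{u^0+J_m}}{40}\Big(1-\prod_{j=m}^{k-1}(1-2a_j)\Big)\ge\frac{a_k\sqrt{u^0+J_m}}{50}.$$

Since $\sum_{j=m}^{k-1}\pi_j\le5/4$, we conclude that

$$W_k\ge\tfrac14\mathbf E(y^k)^2\ge c\,a_k^2\Big(1+\sum_{j<k}\pi_j\Big).$$

If $S_1(k)<1$, then (11) gives $y^k\ge c$, and the same bound holds.

It remains to choose the noise.

- For the first claim, let $\xi=3/\gamma_k$ with probability $\pi_k=\gamma_k^2/18$, and $\xi=-3\pi_k/(\gamma_k(1-\pi_k))$ otherwise.
- For the second, fix $Z\ge0$ with $\Pr(Z\ge t)\sim(t\ln t)^{-2}$ as $t\to\infty$. It has finite variance. Take $\xi=\eta(Z-\mathbf EZ)$ for a small constant $\eta>0$. Then $\pi_k\ge c\gamma_k^2/\ln^2\gamma_k$.
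- For the third, take $\xi=0$. ∎

## Appendix F: Proof of Proposition 5

Put

$$z^k=x^k+\frac1n\sum_ie_i^k,\qquad Z_k=\mathbf Ef(z^k),\qquad E_k=\frac1n\sum_i\mathbf E\|e_i^k\|^2.$$

Then $z^{k+1}=z^k-a_kg$, where $g=\frac1n\sum_ig_i$, and $\mathbf E\|z^k-x^k\|^2\le E_k$. Smoothness and (2) give $f(x)\le2f(z)+\|x-z\|^2$. Hence

$$V_k\le2Z_k+E_k.\tag{12}$$

Let $\bar g$ be the conditional mean of $g$ given the past. By Lemma 2 and (2),

$$\mathbf E\|\bar g-\nabla f(z^k)\|^2\le2E_k+Ca_k^2(V_k+\sigma^2),\qquad\frac1n\sum_i\mathbf E\|g_i\|^2\le C(V_k+\sigma^2).$$

Apply the descent computation of Appendix C to $f$ at $z^k$. Using (12) and $\mathbf E\|\nabla f(z^k)\|^2\ge W_k/2-E_k$, we get, for an absolute $C_2$,

$$Z_{k+1}\le(1+C_2a_k^3)Z_k-\frac{a_k}4W_k+C_2a_kE_k+C_2a_k^2\sigma^2.$$

Assumption 3 and Young's inequality give

$$\|e_i^{k+1}\|^2\le(1-\delta/2)\|e_i^k\|^2+2a_k^2\|g_i\|^2/\delta.$$

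By (12), for small $c_0$ and an absolute $C_3$,

$$E_{k+1}\le(1-\delta/4)E_k+C_3a_k^2(Z_k+\sigma^2)/\delta.\tag{13}$$

Let $U_k=Z_k+4C_2a_kE_k/\delta$. As $a_{k+1}\le a_k$, these recursions give

$$U_{k+1}\le(1+Ca_k^3)U_k-\frac{a_k}4W_k+Ca_k^2\sigma^2.$$

This is (1). Finally, (13) and Theorem 1 give $E_k\le C\max_{j<k}(Z_j+a_j^2\sigma^2)\le CB_k$. So $V_k\le CB_k$ by (12). ∎

## Appendix G: Proof of Proposition 6

**The trajectory.** Split the rounds into consecutive epochs $I_j=[k_j,k_{j+1})$, with $k_0=0$ and $A_j=\sum_{k\in I_j}a_k\in[8,9]$. Let $\hat a_j$ be the last step size of epoch $j$.

Within an epoch, the ratios $\rho_k=a_k/\sum_{l=k_j}^ka_l$ decrease strictly and end at $\hat a_j/A_j$. We can therefore choose $r_j\in(\hat a_j/9,\hat a_j/7)$ strictly above the last ratio and strictly below all earlier ones. Starting from $R_0=1$ and $u_0=0$, define

$$\mu_j=r_jR_j,\qquad u_{j+1}=u_j+A_j\mu_j,\qquad R_{j+1}=(1+r_j^2)R_j.$$

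Since $r_{j+1}\le9r_j/7$, we have $\mu_{j+1}\le2\mu_j$. Also $\sum_{k\in I_{j+1}}a_k^3\le9\hat a_j^2\le729r_j^2$. Hence

$$R_j^2\ge\exp\sum_{l<j}r_l^2\ge\exp\frac{S_3(k_{j+1})-1}{729}.\tag{14}$$

In particular, $\sum_jr_j=\infty$ and $u_j\to\infty$.

**The losses.** Fix a non-negative $\psi\in C_c^\infty((-1,1))$ with $\psi(w)=1-w$ on $[-1/2,1/2]$. Let

$$P(u)=\sum_j\mu_j^2\,\psi\big((u-u_j)/\mu_j\big).$$

The supports are disjoint, because $u_{j+1}-\mu_{j+1}\ge u_j+6\mu_j$. Thus $|P''|\le C$.

Let $R(u)$ rise from $R_j$ to $R_{j+1}$ on $[u_j+2\mu_j,u_j+5\mu_j]$ along a rescaled copy of one fixed smooth step. Let it be constant on each remaining interval. On the $j$-th rise,

$$|R'|\le Cr_j,\qquad|R''|\le Cr_j^2R_j/\mu_j^2=C/R_j.$$

Define

$$f_1(u,y)=P(u)+R(u)^2\psi(y/R(u)),\qquad f_2(u,y)=f_1(u,-y).$$

These losses are non-negative, their gradients are Lipschitz by Lemma 3, and both vanish at $(-1,1)$. Start at $x^0=(0,0)$, where $\Delta=1+\mu_0^2\le2$.

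**The run.** On the box $|u-u_j|\le\mu_j/2$, $|y|\le R_j/2$, the two losses are affine, with gradients $-(\mu_j,\pm R_j)$. From $(u_j,0)$, both the gradient steps and the proximal step therefore produce the displacements $a_k(\mu_j,\pm R_j)$.

Suppose that epoch $j$ starts at $(u_j,0)$ with memories $(0,\pm\epsilon)$, where $\epsilon\ge0$. This holds for $j=0$. Until the first coordinate is transmitted, the compressor inputs in round $k\in I_j$ are

$$\Big(\mu_j\sum_{l=k_j}^ka_l,\ \pm\big(a_kR_j+\epsilon\,\mathbf 1_{k=k_j}\big)\Big).$$

Before the last round, $\rho_k>r_j$, so Top-1 selects the second coordinate. The two messages cancel and the server stays in place.

The last round is not the first, and it has $\rho_k<r_j$. Both workers then send $(A_j\mu_j,0)$. The server moves to $(u_{j+1},0)$, and the memories become $(0,\pm\hat a_jR_j)$. This completes the induction.

For $k\in I_j$, we thus have $V_k\ge R_j^2$ and $W_k=\mu_j^2\ge\hat a_j^2R_j^2/81$. Since $\hat a_j=a_{k_{j+1}-1}$ and $k_{j+1}-1\ge k$, (14) gives both bounds. ∎

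## Appendix H: Proofs for Section V

**Theorem 3.** Sufficiency in parts 1 and 4 follows from Theorem 2 with Propositions 1 and 3. Here we use that $\liminf_ka_k^2S_2(k)=0$ forces $a_k\to0$. Necessity follows from Proposition 4. If $k^{1/4}a_k\to0$, then $S_5$ is bounded and $S_2(k)=O(\sqrt k)$, so the sufficient condition holds. The last assertion of part 4 follows from $a_k^2S_2(k)\ge ka_k^4$.

For parts 2 and 3, suppose that $\kappa_p<1/b$. Then $a_k\to0$, and $e^{bS_p(m)}\le1/a_m$ for infinitely many $m$. For these $m$, Theorem 2 with $s=0$ gives $\inf_{k\ge m}W_k\le C\Delta a_m$.

Now let $c$ be a constant valid in Propositions 2 and 6, and suppose that $\kappa_p>8/c$. Then $S_p(k)\to\infty$, so those propositions apply. For large $j$ we have $a_j^4e^{cS_p(j)}\ge e^{cS_p(j)/2}$, and hence $W_k\to\infty$. ∎

**Corollary 1.** For $p\in\{3,5\}$, we have $\kappa_p=\infty$ when $\nu<1/p$ and $\kappa_p=0$ when $\nu>1/p$. Theorem 3 therefore gives the exact column. It also gives convergence of stochastic FedAvg and FedProx for $\nu>1/4$. For $\nu<1/4$, Proposition 4 with a fixed noise law shows that $W_k$ grows at least like $k^{1-4\nu}/\ln^2k$.

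For stochastic error feedback with $\nu>1/3$, the sum $S_3$ is bounded and $a_k^2S_2(k)\to0$, so Theorem 2 applies. For $\nu<1/3$, the exact example also satisfies Assumption 2. ∎

**Corollary 2.** Extend the first $K$ step sizes by a constant, and apply Propositions 2 and 6. In the first phase, $a_j^4e^{cS_5(j)}\ge a_0^4$. Afterwards, $a_j\ge a_0/\sqrt K$ and $S_5(j)\ge a_0^5N$, so the same inequality holds for large $K$. For error feedback, use also $a_j^2\ge a_j^4$ and $S_3\ge S_5$. ∎

**Theorem 4.** In part 1, the schedule has $S_p(k)\le1/992$ for all $k$. Theorem 1 gives $V_k\le2\Delta$ and $\sum_ka_kG_k\le64\Delta$. By (5), each complete phase with step size $a$ contains an iterate with

$$W_k\le\frac{256\Delta}{aN}+16a^2\zeta^2.$$

We may assume $\Delta>0$. Let $\bar a=(\Delta/(N\zeta^2))^{1/3}$, with $\bar a=\infty$ if $\zeta=0$. Then $\bar a\ge(4N)^{-1/3}$. The first $\lceil\log_2K\rceil$ phases are complete, and the last of them has $a\le1/(2K)\le\bar a$. Choose the first phase with $a\le\bar a$. Its step size equals $a_0$ or exceeds $\bar a/2$, and it satisfies $a^2\zeta^2\le\Delta/(aN)$. This proves part 1.

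Part 2 follows from Proposition 5 and Theorem 1 with $m=0$.

For part 3 with $p<\infty$, extend the first $K$ step sizes by a constant. Proposition 2 or 6 forces $S_p(K)\le C\ell\ln K$. Hölder's inequality then gives

$$S_1(K)\le CK^{1-1/p}(\ell\ln K)^{1/p}.$$

For $p=\infty$ this bound is trivial.

Now give every worker the same loss on $\mathbb R$, equal to $x^2/2$ for $|x|\le\mu$ and to $\mu|x|-\mu^2/2$ elsewhere. Start at $x^0=\mu(1+S_1(K))$. Top-1 is the identity in one dimension, so each algorithm moves by $-a_k\mu$ in round $k<K$. Hence, for all $k\le K$,

$$W_k=\mu^2=\frac{\Delta}{S_1(K)+1/2}.$$

Combining this with the bound on $S_1(K)$ proves part 3. ∎
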